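\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\renewcommand\epsilon\varepsilon
\renewcommand\phi\varphi
\renewcommand\geq\geqslant
\renewcommand\leq\leqslant
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tbar}{\overline{\mathcal{T}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hess}{\operatorname{Hess}}

\numberwithin{equation}{section}
\newtheorem{The}[equation]{Theorem}
\newtheorem{Lem}[equation]{Lemma}
\newtheorem{Pro}[equation]{Proposition}
\newtheorem{Cor}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[equation]{Definition}
\newtheorem{Rem}[equation]{Remark}
\newtheorem{Exe}[equation]{Example}

\title{From two costs to all convex costs:\\ rigidity of optimal weak and classical transfer plans}
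\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\nu$ be an absolutely continuous probability measure on $\RR^n$ with convex support. We characterize the transfer plans with second marginal $\nu$ which solve the weak transport problem for every convex function of the distance, and those for which the weak and classical costs are also equal. It is enough to test two costs, for instance two different powers. No smoothness is assumed, and convexity of the support is necessary. This turns a theorem of Shu into an equivalence and settles Shu's question about its smoothness assumption. We prove the same rigidity for the classical Monge-Kantorovich problem between measures with a common convex support. There, a plan which is optimal for two powers is optimal for all convex functions of the distance, and consists of monotone rearrangements along the normals of parallel hypersurfaces.
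\end{abstract}
key words: Weak transport costs; Monge-Kantorovich problem; Hopf-Lax formula; rigidity

\section{Introduction}

\subsection{Classical and weak transport costs}

We write $\|\cdot\|$ for the Euclidean norm and $\hat z=z/\|z\|$, with $\hat 0=0$. A \emph{cost function} is a convex function $\theta:\RR^+\to\RR^+$ with $\theta(0)=0$. For $z\in\RR^n$ we abbreviate $\theta(\|z\|)$ to $\theta(z)$.

Let $\mu,\nu$ belong to $\cP_1(\RR^n)$, the set of probability measures with a finite first moment. A \emph{coupling}, or transfer plan, is a random vector $(X,Y)$ with $X\sim\mu$ and $Y\sim\nu$. We always put
\[
Z=X-\E(Y|X).
\]
The classical transport cost, and the weak transport cost of Gozlan, Roberto, Samson and Tetali \cite{GRST}, are the infima over couplings
\[
\cT_\theta(\mu,\nu)=\inf\E\,\theta(X-Y),\qquad \tbar_\theta(\nu|\mu)=\inf\E\,\theta(Z).
\]
We often omit $\mu$ and $\nu$. Jensen's inequality gives $\tbar_\theta\leq\cT_\theta$.

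On the line, each of the two problems has a solution which does not depend on $\theta$. For the weak problem see \cite{GRSST,ACJ,BBP2}. The two costs agree for all $\theta$ exactly when the difference $F_\mu^{-1}-F_\nu^{-1}$ of the quantile functions is non-decreasing \cite{Shu,BBP2}.

In higher dimension, most results treat one cost at a time. Gozlan and Juillet \cite{GJ} proved that the two quadratic costs agree if and only if $\nu$ is the image of $\mu$ by a $1$-Lipschitz gradient of a convex function. Dual attainment and the structure of weak optimizers for a fixed convex cost are obtained in \cite{BPRS,Ruan}; see also \cite{BBP1}. Brizzi and Portinale \cite{BP} study which affine maps are optimal for a power cost.

The closest result to ours is Shu's main theorem in $n$ dimensions \cite[Theorem 3.4]{Shu}. In that theorem both measures are absolutely continuous, $\nu$ has convex support, and the Brenier map from $\nu$ to $\mu$ is written $y\mapsto y+\nabla f(y)$. The function $f$ is subject to a smoothness assumption (SA): the interior of the set where its Hessian exists is simply connected and has full measure. One says that $f$ has \emph{Property $\cF$} if it is convex and $\Hess f\,\nabla f$ is a multiple of $\nabla f$ almost everywhere. The theorem has two parts.
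\begin{itemize}
\item If the classical cost of the Brenier map equals $\tbar_\theta<\infty$ for one twice differentiable $\theta$ with $r\theta''(r)\neq\theta'(r)$ for all $r>0$, then $f$ has Property $\cF$, and the map is optimal for all costs.
\item If $f$ is strictly convex and has Property $\cF$, then the map is optimal and $\tbar_\theta=\cT_\theta$ for all costs.
\end{itemize}
Shu conjectures in \cite[Remark 3.6]{Shu} that (SA) is unnecessary.

\subsection{Presentation of the results}

We consider three questions, with no regularity assumption on the plan.
\begin{itemize}
\item When does one plan realize $\tbar_\theta=\cT_\theta$ for every $\theta$?
\item When is one plan optimal for every weak cost $\tbar_\theta$?
\item When is one plan optimal for every classical cost $\cT_\theta$?
\end{itemize}
In each case the answer is decided by two costs of the following kind.

\begin{Def}
A cost function $\theta$ is \emph{regular} if it is strictly convex and of class $C^1$, with $\theta'(0)=0$. Its gradient $\nabla\theta(z)=\theta'(\|z\|)\hat z$ is then continuous and injective on $\RR^n$. A pair $(\alpha,\beta)$ of regular costs is \emph{separating} if $\beta'$ is unbounded and $\beta'/\alpha'$ is injective on $(0,\infty)$.
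\end{Def}

For instance, $(r^p,r^q)$ is separating for all distinct $p,q>1$. Our assumption on the measures is the following.

\medskip
\noindent{\bf (H)}: $\mu,\nu\in\cP_1(\RR^n)$, the measure $\nu$ is absolutely continuous, and its support is convex, with interior $\Omega$.
\medskip

Section 2 contains the main tool. If $\nabla\alpha(v)$ and $\nabla\beta(v)$ are both gradients, for a vector field $v$ which is only measurable and locally bounded, then every radial function of $v$ is a gradient.

In section 3 we answer the first two questions under (H), in theorems \ref{main} and \ref{weak}. Theorem \ref{main} is an equivalence. Compared with Shu's theorem, it needs neither (SA), nor strict convexity of $f$, nor absolute continuity of $\mu$, and neither test cost has to be quadratic. The exact condition on $f$ is a distributional form $\cF^*$ of Property $\cF$, and we list all the functions on $\RR^n$ which satisfy it. Shu's conjecture turns out to be true for the first part of the theorem, the test cost being strictly convex. For the second part it is false, and becomes true when $\cF$ is replaced by $\cF^*$.

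In section 4 we answer the third question when $\mu$ and $\nu$ have the same support (theorem \ref{classical}). The potentials are no longer convex there, and many more maps appear. To our knowledge, it was not known that optimality for two classical costs forces optimality for all of them.

Section 5 gives applications, and examples which show the role of the hypotheses. As in \cite{Shu}, we always ask for the same plan for the different costs. We do not study the pairs of measures for which $\tbar_\theta=\cT_\theta$ holds with a plan depending on $\theta$.

\section{Displacements shared by two costs}

In this section $\Omega\subset\RR^n$ is a non-empty convex open set, and ``a.e.'' refers to Lebesgue measure. A locally bounded Borel vector field $w$ on $\Omega$ is \emph{closed} if $\partial_iw_j=\partial_jw_i$ in the sense of distributions. Equivalently, $w$ is a.e.\ the gradient of a locally Lipschitz function. Being closed is a local property, and it is preserved by locally bounded a.e.\ convergence.

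\subsection{Minimizers in the Hopf-Lax formula}

Recall the Hopf-Lax formula $Q^\theta\phi(x)=\inf_y\{\phi(y)+\theta(x-y)\}$. We call $\phi:\RR^n\to\RR\cup\{+\infty\}$ a \emph{$\theta$-potential} of a set $\Lambda\subset\RR^n\times\RR^n$ if, for every $(y,z)\in\Lambda$, the value $\phi(y)$ is finite and $y$ attains the infimum in $Q^\theta\phi(y+z)$. This means that
\begin{equation}\label{pot}
\phi(y')\geq\phi(y)+\theta(z)-\theta(z+y-y')\qquad\forall y'\in\RR^n.
\end{equation}
Adding two such inequalities gives, for $(y,z),(y',z')\in\Lambda$,
\begin{equation}\label{mono}
\theta(z)-\theta(z+y-y')\leq\theta(z'+y'-y)-\theta(z').
\end{equation}
We shall use a standard fact \cite[Theorems 2.3 and 2.7]{GM}: if $(X,Y)$ is optimal for $\cT_\theta$ and $\cT_\theta<\infty$, then the support of the law of $(Y,X-Y)$ has a $\theta$-potential. The next lemma is a variant of arguments from \cite{GM}.

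\begin{Lem}\label{sections}
Let $\Lambda$ be a closed set whose first projection is a dense subset of $\overline\Omega$. Assume that $\Lambda$ has a $\beta$-potential, where $\beta$ is regular and $\beta'$ is unbounded.

$(i)$ The sections $\Lambda(y)=\{z:(y,z)\in\Lambda\}$, $y\in\Omega$, are non-empty and locally uniformly bounded.

$(ii)$ The set $D$ of points of $\Omega$ where $\Lambda(y)$ is a singleton $\{v(y)\}$ has full measure in $\Omega$.

$(iii)$ If $\theta$ is regular, every $\theta$-potential $\phi$ of $\Lambda$ is locally Lipschitz on $\Omega$, and $\nabla\phi=\nabla\theta(v)$ a.e.
\end{Lem}

\begin{proof}
Suppose that $(y_k,z_k)\in\Lambda$, $y_k\to y\in\Omega$, $\|z_k\|\to\infty$ and $\hat z_k\to e$. Choose $(y',z')\in\Lambda$ with $\langle e,y'-y\rangle>0$. Then
\[
\beta(z_k)-\beta(z_k+y_k-y')\geq\langle\nabla\beta(z_k+y_k-y'),y'-y_k\rangle\longrightarrow+\infty,
\]
which contradicts \eqref{mono}. So the sections are locally uniformly bounded. They are non-empty because $\Lambda$ is closed and has dense projection.

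By $(i)$ and \eqref{pot}, a $\theta$-potential $\phi$ is finite and locally Lipschitz on $\Omega$. If it is differentiable at $y$, then \eqref{pot} gives $\nabla\phi(y)=\nabla\theta(z)$ for every $z\in\Lambda(y)$. With $\theta=\beta$ this proves $(ii)$, and $(iii)$ follows.
\end{proof}

Since $\Lambda$ is closed, $(i)$ implies that $y\mapsto\Lambda(y)$ is upper semi-continuous on $\Omega$. In particular $D$ is a Borel set and $v$ is continuous on $D$. We set $v=0$ elsewhere.

\subsection{Functions with parallel gradients}

In the plane, the following lemma is a form of the chain rule for steady divergence-free fields studied by Bianchini and Gusev \cite{BG}. It is also close to the factorization of rank one Lipschitz maps through trees \cite{WY,EH}. We give a direct proof in every dimension.

\begin{Lem}\label{parallel}
Let $\phi,\psi$ be locally Lipschitz on $\Omega$, and let $\lambda$ be a Borel function such that $\nabla\psi=\lambda\nabla\phi$ a.e.\ on $\{\nabla\phi\neq0\}$. Then $k(\lambda)\nabla\phi$ is closed for every bounded Borel function $k:\RR\to\RR$.
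\end{Lem}

\begin{proof}
Put $\Phi=(\phi,\psi)$. For $a\in C^1(\RR^2)$ we have, in the sense of distributions,
\[
\partial_i\big(a(\Phi)\partial_j\phi\big)-\partial_j\big(a(\Phi)\partial_i\phi\big)
=(\partial_2a)(\Phi)\,(\partial_i\psi\,\partial_j\phi-\partial_j\psi\,\partial_i\phi)=0.
\]
The first equality is obtained by mollifying the factor $\nabla\phi$. Thus $a(\Phi)\nabla\phi$ is closed, and likewise $a(\Phi)\nabla\psi$. By the monotone class theorem, this remains true for every bounded Borel function $a$. It is therefore enough to show that $\lambda$ agrees a.e.\ on $\{\nabla\phi\neq0\}$ with a Borel function of $\Phi$.

For $y,y'\in\Omega$, consider the Lipschitz curve $\gamma_{yy'}(t)=\Phi(y+t(y'-y))$, $0\leq t\leq1$, and the $\RR^2$-valued measure on $\RR^2$
\[
m_{yy'}(B)=\int_0^1\one_B(\gamma_{yy'}(t))\,\dot\gamma_{yy'}(t)\,dt.
\]
Given $a\in C^1_c(\RR^2)$, let $F_a:\Omega\to\RR^2$ be locally Lipschitz with $DF_a=a(\Phi)D\Phi$ a.e. Then
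\[
\int a\,dm_{yy'}=F_a(y')-F_a(y).
\]
Indeed, this holds for almost every $(y,y')$ by Fubini's theorem. Both sides are continuous in $(y,y')$, because $\gamma_{yy'}$ varies continuously in the uniform norm and $\dot\gamma_{yy'}$ in the weak-$*$ topology of $L^\infty$. Fixing $o\in\Omega$, we deduce that $m_{yy'}=m_{oy'}-m_{oy}$. The total variation of $m_{yy'}$ is at most the length of $\gamma_{yy'}$, so $y\mapsto m_{oy}$ is continuous in total variation.

Let $E$ be the union of the images of the curves $\gamma_{oy}$, for $y$ in a countable dense subset of $\Omega$. By the above, every $m_{yy'}$ is concentrated on $E$. Applying this to all the subsegments of $[y,y']$, we find that $\dot\gamma_{yy'}=0$ a.e.\ outside $\gamma_{yy'}^{-1}(E)$.

The set $E$ is countably $1$-rectifiable. By the locality of approximate tangents and the area formula \cite[Sections 2.10 and 2.11]{AFP}, there is a Borel field $L$ of lines through the origin such that every Lipschitz curve $\gamma$ satisfies $\dot\gamma\in L(\gamma)$ a.e.\ on $\gamma^{-1}(E)$. Take $L$ constant outside $E$. Using segments parallel to the axes, we obtain $\partial_i\Phi\in L(\Phi)$ a.e.\ in $\Omega$, for each $i$. At almost every point where $\partial_i\phi\neq0$ we have $\partial_i\Phi=\partial_i\phi\,(1,\lambda)$, so that $\lambda$ is the slope of $L(\Phi)$.
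\end{proof}

\begin{Pro}\label{key}
Let $v$ be a locally bounded Borel vector field on $\Omega$ and $\alpha$ a regular cost. Let $B:\RR^+\to\RR^+$ be continuous, with $B/\alpha'$ injective on $(0,\infty)$. Assume that $\nabla\alpha(v)$ and $B(\|v\|)\hat v$ are closed.

$(i)$ The field $G(\|v\|)\hat v$ is closed for every continuous $G:\RR^+\to\RR^+$.

$(ii)$ If moreover $\nabla\alpha(v)$ is a.e.\ the gradient of a convex function and $G$ is non-decreasing, then $G(\|v\|)\hat v$ is a.e.\ the gradient of a convex function.
\end{Pro}

\begin{proof}
$(i)$. Write $\nabla\alpha(v)=\nabla\phi$ and $B(\|v\|)\hat v=\nabla\psi$. Lemma \ref{parallel} applies with $\lambda=(B/\alpha')(\|v\|)$ on $\{v\neq0\}$. On this set $\|v\|$ is a Borel function of $\lambda$, by injectivity. Hence
\[
\one_{\{1/m\leq\|v\|\leq m\}}\,\frac{G(\|v\|)}{\alpha'(\|v\|)}\,\nabla\phi
\]
is closed for every $m$. Let $m\to\infty$.

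$(ii)$. Now $\phi$ is convex. So $\nabla\phi\in BV_{\rm loc}$ and $D\nabla\phi=M\sigma$, where $\sigma$ is a positive measure and $M$ is a field of symmetric positive semi-definite matrices.

Let $H:\RR^+\to\RR^+$ be smooth, non-decreasing, zero near $0$ and constant near infinity. The map $F(q)=H(\|q\|)\hat q$ is $C^1$ and Lipschitz, and $DF$ is symmetric positive semi-definite. Put
\[
w=F(\nabla\phi)=H(\alpha'(\|v\|))\hat v.
\]
Vol'pert's chain rule \cite[Theorem 3.96]{AFP} states that $Dw=AM\sigma$. Here $A(y)$ is the average of $DF$ over the segment joining the two traces of $\nabla\phi$ at $y$, a segment which is reduced to a point outside the jump set. In particular $A$ is symmetric positive semi-definite.

By $(i)$ the field $w$ is closed, so $AM$ is symmetric $\sigma$-a.e. Its eigenvalues are those of $A^{1/2}MA^{1/2}$, hence non-negative. Thus $Dw\geq0$, and $w$ is the gradient of a convex function.

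Finally, $G$ is on $(0,\infty)$ a pointwise limit of functions $H\circ\alpha'\leq G$ with $H$ as above. The inequality $Dw\geq0$ passes to the limit in the sense of distributions.
\end{proof}

\section{Weak transport on a convex support}

Property $\cF$ only involves the absolutely continuous part of the Hessian. We replace it by a condition which also controls the singular part.

\begin{Def}
A function $f:\Omega\to\RR$ has \emph{Property $\cF^*$} if it is convex and its normalized gradient $\widehat{\nabla f}$ is closed.
\end{Def}

Here is our main theorem.

\begin{The}\label{main}
Assume {\rm (H)}. Let $(\alpha,\beta)$ be a separating pair such that $\tbar_\alpha$ and $\cT_\beta$ are finite. For a coupling $(X,Y)$, the following statements are equivalent.
\begin{enumerate}
\item[(i)] $\E\,\alpha(X-Y)=\tbar_\alpha(\nu|\mu)$ and $\E\,\beta(X-Y)=\cT_\beta(\mu,\nu)$.
\item[(ii)] $X=Y+\nabla f(Y)$ almost surely, where $f$ has Property $\cF^*$ on $\Omega$.
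\item[(iii)] $\E\,\theta(X-Y)=\cT_\theta(\mu,\nu)=\tbar_\theta(\nu|\mu)$ for every cost function $\theta$.
\end{enumerate}
\end{The}

The same property governs the weak problem when the weak and classical costs differ.

\begin{The}\label{weak}
Assume {\rm (H)}. Let $(\alpha,\beta)$ be a separating pair such that $\tbar_\alpha$ and $\tbar_\beta$ are finite. For a coupling $(X,Y)$, the following statements are equivalent.
\begin{enumerate}
\item[(i)] The coupling is optimal for $\tbar_\alpha$ and for $\tbar_\beta$.
\item[(ii)] $X=\E(Y|X)+\nabla f(Y)$ almost surely, where $f$ has Property $\cF^*$ on $\Omega$.
\item[(iii)] The coupling is optimal for $\tbar_\theta$ for every cost function $\theta$.
\end{enumerate}
\end{The}

\begin{Rem}
Shu's setting corresponds to $\beta(r)=r^2$ in theorem \ref{main}. The condition $r\alpha''(r)\neq\alpha'(r)$ then makes $\beta'/\alpha'$ injective, by Rolle's theorem.

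Strict convexity of $\alpha$ is not explicit in \cite[Theorem 3.4]{Shu}, but it is needed even on the line. Suppose that $\alpha$ is affine on $[1,\infty)$, and that $\nu$ and $\mu$ are uniform on $[0,2]$ and $[3,4]$. Then $\tbar_\alpha=\cT_\alpha$, although $f'(y)=3-y/2$ is decreasing.
\end{Rem}

\subsection{Characterization of Property $\cF^*$}

\begin{Pro}\label{charF}
$(i)$ Property $\cF^*$ implies Property $\cF$. The two are equivalent for functions in $W^{2,1}_{\rm loc}(\Omega)$.

$(ii)$ A function $f$ has Property $\cF^*$ on $\RR^n$ if and only if it has one of the following forms:
\begin{itemize}
\item $f(y)=h(\langle e,y\rangle)$, with $h$ convex and $\|e\|=1$;
\item $f=h\circ u$, with $h$ convex and non-decreasing, and $u$ a real valued supremum of affine functions whose gradients have norm one.
\end{itemize}
\end{Pro}

The second form includes the non-decreasing convex functions of the signed distance to any convex body. For smooth functions, the underlying geometry is that of transnormal functions, whose level sets are parallel \cite{Wang}.

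\begin{proof}
$(i)$. Let $f$ be convex, $s=(1+\|\nabla f\|^2)^{1/2}$ and $w=\nabla f/s$. Apply proposition \ref{key}$(i)$ to $v=\nabla f$ and $\alpha(r)=r^2/2$, once with $B=1$ and once with $B(r)=r/\sqrt{1+r^2}$. It shows that $f$ has Property $\cF^*$ if and only if $Dw$ is symmetric. The absolutely continuous part of $Dw$ has density
\[
s^{-1}\Hess f-s^{-3}\,\nabla f\otimes(\Hess f\,\nabla f).
\]
This density is symmetric a.e.\ exactly when $f$ has Property $\cF$. If $f\in W^{2,1}_{\rm loc}$, then $Dw$ has no singular part.

$(ii)$. Functions of the first form clearly have Property $\cF^*$. For the second form, with $h$ non-constant, we have $\|\nabla u\|=1$ a.e.\ and $\widehat{\nabla f}=\nabla\max(u,t_0)$ a.e. Here $t_0\in[-\infty,\infty)$ is the point beyond which $h$ is strictly increasing.

Conversely, let $f$ be non-constant with Property $\cF^*$. By proposition \ref{key}$(ii)$, $\widehat{\nabla f}=\nabla u$ for a convex $1$-Lipschitz function $u$. Let $m=\inf u$. Near a point where $u>m$, some directional derivative of $u$ is bounded below by a positive constant. After a rotation, $(y_1,\dots,y_{n-1},u)$ is therefore a bi-Lipschitz chart. Since $\nabla f$ is parallel to $\nabla u$, the function $f$ depends only on $u$ in this chart. So $f$ is locally constant on each level set $\{u=t\}$ with $t>m$.

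Such a level set bounds a convex set with non-empty interior. It is connected unless that convex set is a slab. If a slab occurs, then $u$ depends on one linear coordinate only, and so does $f$. This is the first form.

Otherwise $f=h\circ u$ on $\{u>m\}$. If $m$ is finite, extend $h$ continuously by a constant on $(-\infty,m]$. As $\nabla f=0$ in the interior of $\{u=m\}$, we get $f=h\circ u$ everywhere. For almost every $y$ with $u(y)>m$, the gradient $\nabla u(y)=\widehat{\nabla f(y)}$ has norm one, and so $u(y+t\nabla u(y))=u(y)+t$ for $t\geq0$. Restricting $f$ to these half-lines shows that $h$ is convex and non-decreasing. Finally, replace $u$ by the supremum of its tangent affine functions at these points. This does not change $u$ on $\{u>m\}$, nor $h\circ u$ anywhere.
\end{proof}

\subsection{Proof of theorems \ref{main} and \ref{weak}}

We need a first order optimality condition. It is a version of the monotonicity and slackness principles of \cite{GJ,BBP1,BPRS}, and we include a proof.

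\begin{Lem}\label{first}
Let $\mu,\nu\in\cP_1(\RR^n)$, and let $\theta$ be a $C^1$ cost function with $\theta'(0)=0$. Given a coupling, let $\Lambda$ be the support of the law of $(Y,Z)$.

$(i)$ If the coupling is optimal for $\tbar_\theta$ and $\tbar_\theta<\infty$, there is a proper convex function $\phi$ such that $\nabla\theta(z)\in\partial\phi(y)$ for all $(y,z)\in\Lambda$. It is a $\theta$-potential of $\Lambda$.

$(ii)$ Let $\phi\in L^1(\nu)$ be convex on a convex set carrying $\nu$. If $\nabla\theta(Z)\in\partial\phi(Y)$ almost surely, then the coupling is optimal for $\tbar_\theta$.
\end{Lem}

\begin{proof}
$(i)$. Let $\pi$ be the law of $(X,Y)$, and view $Z$ as a function of $x$. Take $(y_i,z_i)\in\Lambda$, indexed by the integers modulo $m$, and $\delta>0$. Let $\pi_i$ be $\pi$ conditioned on the set $\{\|y-y_i\|+\|Z(x)-z_i\|<\delta\}$, and let $\mu_i,\nu_i$ be its marginals. Put
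\[
\sigma=\sum_i(\mu_i\otimes\nu_{i+1}-\pi_i).
\]
For small $t>0$, the measure $\pi+t\sigma$ is the law of a coupling. Its displacement is $Z-tK$, where $K$ is the density of $\int y\,\sigma(dx,dy)$ with respect to $\mu$. The function $K$ is bounded, and vanishes outside a set on which $Z$ is bounded. Differentiating the cost at $t=0$ gives
\[
\int\langle\nabla\theta(Z(x)),y\rangle\,\sigma(dx,dy)=\int\langle\nabla\theta(Z),K\rangle\,d\mu\leq0.
\]
As $\delta\to0$ we obtain $\sum_i\langle\nabla\theta(z_i),y_{i+1}-y_i\rangle\leq0$. So the pairs $(y,\nabla\theta(z))$ form a cyclically monotone set. By \cite[Theorem 24.8]{Roc}, they lie in the subdifferential of a proper convex function $\phi$. Inequality \eqref{pot} follows from $\langle\nabla\theta(z),y'-y\rangle\geq\theta(z)-\theta(z+y-y')$.

$(ii)$. Realize any other coupling as $(X,Y')$ on the same probability space, with displacement $Z'$. We have $\phi(Y')-\phi(Y)\geq\langle\nabla\theta(Z),Y'-Y\rangle$. Conditioning on $X$ gives
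\[
\E\big(\phi(Y')-\phi(Y)\,\big|\,X\big)\geq\langle\nabla\theta(Z),Z-Z'\rangle\geq\theta(Z)-\theta(Z').
\]
The left-hand side has mean zero, so $\E\,\theta(Z)\leq\E\,\theta(Z')$.
\end{proof}

\begin{proof}[Proof of theorem \ref{weak}]
$(i)\Rightarrow(ii)$. By lemma \ref{first}, the support $\Lambda$ of the law of $(Y,Z)$ has a convex $\alpha$-potential and a $\beta$-potential. Let $v$ be given by lemma \ref{sections}. Since $\nu$ is absolutely continuous, $\nu(D)=1$ and $Z=v(Y)$ almost surely. Both parts of proposition \ref{key} apply with $B=\beta'$. The choice $G(r)=r$ gives $v=\nabla f$ with $f$ convex. The choice $G=1$ shows that $\hat v$ is closed.

$(ii)\Rightarrow(iii)$. Suppose first that $\theta$ is $C^1$, with $\theta'(0)=0$ and $\theta'$ bounded. Apply proposition \ref{key}$(ii)$ to $v=\nabla f$, with the regular cost $r^2/2$, $B=1$ and $G=\theta'$. We get $\nabla\theta(\nabla f)=\nabla\phi$ a.e., with $\phi$ convex and Lipschitz on $\Omega$. Lemma \ref{first}$(ii)$ shows that the coupling is optimal.

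An arbitrary cost function $\theta$ is the increasing limit of costs $\theta_k$ of this kind, for instance those with
\[
\theta_k'(r)=k\int_{(r-1/k)_+}^r\min(\theta'(s),k)\,ds.
\]
Hence $\E\,\theta(Z)=\lim\E\,\theta_k(Z)=\lim\tbar_{\theta_k}\leq\tbar_\theta$.

The implication $(iii)\Rightarrow(i)$ is trivial.
\end{proof}

\begin{proof}[Proof of theorem \ref{main}]
$(i)\Rightarrow(ii)$. We have $\tbar_\alpha\leq\E\,\alpha(Z)\leq\E\,\alpha(X-Y)=\tbar_\alpha<\infty$. So the coupling is optimal for $\tbar_\alpha$, and $Z=X-Y$ by strict convexity of $\alpha$. The support of the law of $(Y,Z)$ has a convex $\alpha$-potential by lemma \ref{first}. It has a $\beta$-potential because the coupling is optimal for $\cT_\beta$. These are the only facts used in the first part of the previous proof, which now gives $(ii)$.

$(ii)\Rightarrow(iii)$. The map $y\mapsto y+\nabla f(y)$ has a $1$-Lipschitz inverse. Hence $Y$ is a function of $X$, and $Z=X-Y=\nabla f(Y)$. The second part of the previous proof, which uses no finiteness assumption, yields
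\[
\E\,\theta(X-Y)=\tbar_\theta\leq\cT_\theta\leq\E\,\theta(X-Y).
\]
Again $(iii)\Rightarrow(i)$ is trivial.
\end{proof}

\section{Classical transport on a common support}

We now make no assumption on the weak cost. The maps which appear are built as follows.

\begin{Def}
Let $\Omega$ be a convex open set and $I\subset\RR$ an open interval, bounded or not. A $1$-Lipschitz function $u:\overline\Omega\to\overline I$ is a \emph{normal coordinate}, with \emph{band} $U=\{y\in\Omega:u(y)\in I\}$, if
\begin{enumerate}
\item $u$ is $C^1$ on $U$, with $\|\nabla u\|=1$;
\item for $y\in U$ and $t\in I$, the point $y^t=y+(t-u(y))\nabla u(y)$ lies in $U$, and $u(y^t)=t$.
\end{enumerate}
Consider at most countably many normal coordinates $u_i:\overline\Omega\to\overline{I_i}$ with disjoint bands $U_i$, and non-decreasing functions $\tau_i:I_i\to\overline{I_i}$. The map
\[
T(y)=\begin{cases}
y+\big(\tau_i(u_i(y))-u_i(y)\big)\nabla u_i(y)&\text{if }y\in U_i,\\
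y&\text{if }y\in\Omega\setminus\bigcup_iU_i,
\end{cases}
\]
is called a \emph{normal rearrangement}.
\end{Def}

In its band, $u-t$ is the signed distance to the hypersurface $\{u=t\}$. This hypersurface need not be convex. Any compact connected smooth hypersurface in $\Omega$ has a tubular neighbourhood which is a band.

\begin{The}\label{classical}
Assume {\rm (H)}, and assume that the support of $\mu$ is also $\overline\Omega$. Let $(\alpha,\beta)$ be a separating pair such that $\cT_\alpha$ and $\cT_\beta$ are finite. For a coupling $(X,Y)$, the following statements are equivalent.
\begin{enumerate}
\item[(i)] The coupling is optimal for $\cT_\alpha$ and for $\cT_\beta$.
\item[(ii)] The coupling is optimal for $\cT_\beta$ and for Monge's cost $\|x-y\|$.
\item[(iii)] $X=T(Y)$ almost surely, where $T$ is a normal rearrangement.
\item[(iv)] The coupling is optimal for $\cT_\theta$ for every cost function $\theta$.
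\end{enumerate}
\end{The}

The implication $(iv)\Rightarrow(i)$ is trivial. We prove the other three in turn. The elementary facts on transport rays which occur below are classical, see \cite{EG,San}.

\subsection{From two costs to Monge's cost}

We first collect some facts which hold under either $(i)$ or $(ii)$. Let $\Gamma$ be the support of the law of $(Y,X)$, and put
\[
\Lambda=\{(y,x-y):(y,x)\in\Gamma\}.
\]
Lemma \ref{sections} applies to $\Lambda$, and we keep its notation $D$ and $v$. For $y\in\Omega$ set
\[
\rho(y)=\min\{\|z\|:z\in\Lambda(y)\},\qquad U=\{\rho>0\}=\{y\in\Omega:(y,y)\notin\Gamma\}.
\]
The function $\rho$ is lower semi-continuous and $U$ is open.

Let $(y,z)$ and $(y+t\hat z,z')$ belong to $\Lambda$, with $0<t\leq\|z\|$. Then \eqref{mono} gives
\begin{equation}\label{ray}
\beta(\|z\|)-\beta(\|z\|-t)\leq\beta(z'+t\hat z)-\beta(z')\leq\beta(\|z'\|+t)-\beta(\|z'\|).
\end{equation}
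As $\beta$ is strictly convex, it follows that
\begin{equation}\label{order}
\|z'\|\geq\|z\|-t,
\end{equation}
an inequality which is trivial for $t>\|z\|$. Since $y+z\in\overline\Omega$, we deduce that
\begin{equation}\label{segment}
y+sz\in U\qquad\text{whenever }y\in\Omega,\ z\in\Lambda(y)\setminus\{0\},\ 0<s<1.
\end{equation}

\begin{proof}[Proof of $(i)\Rightarrow(ii)$]
By lemma \ref{sections}, $\nabla\alpha(v)$ and $\nabla\beta(v)$ are closed. By proposition \ref{key}$(i)$, there is a $1$-Lipschitz function $u$ on $\overline\Omega$ with $\nabla u=\hat v$ a.e.

{\bf Step 1.} \textit{At every $y\in U$, some one-sided directional derivative of $u$ equals $1$.}

Take $z\in\Lambda(y)$ of maximal norm. Let $z'$ be a limit of elements of $\Lambda(y+t\hat z)$ along a sequence $t\downarrow0$. Then $z'\in\Lambda(y)$. Dividing the first inequality in \eqref{ray} by $t$, we get $\beta'(\|z\|)\leq\langle\nabla\beta(z'),\hat z\rangle$. Since $\|z'\|\leq\|z\|$, this forces $z'=z$.

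Fix $0<\epsilon<1$. For small $t_0$, the sections $\Lambda(y+t\hat z)$ with $0<t<t_0$ thus lie in the open cone $\{w:\langle\hat w,\hat z\rangle>1-\epsilon\}$. By upper semi-continuity, so do the sections over a neighbourhood of this open segment. There $\langle\nabla u,\hat z\rangle\geq1-\epsilon$ a.e. Fubini's theorem and the continuity of $u$ give $u(y+t\hat z)\geq u(y)+(1-\epsilon)t$ for $0<t<t_0$.

{\bf Step 2.} \textit{If the closed ball of centre $y$ and radius $r$ lies in $U$, then $u(y')=u(y)+r$ at some point $y'$ of its boundary.}

For $0<c<1$, step 1 shows that $u-c\|\cdot-y\|$ has no maximum in the interior of the ball. So the maximum of $u$ on the sphere is at least $u(y)+cr$. Let $c\to1$.

{\bf Step 3.} \textit{For $y\in D$ and $z=v(y)$, we have $u(y+z)=u(y)+\|z\|$.}

We may assume that $z\neq0$, so that $y\in U$. Since $v$ is continuous on $D$, the function $u$ is differentiable at $y$ with gradient $\hat z$. For small $r$, step 2 provides a point $y'$ such that $u$ has slope $1$ on $[y,y']$. Necessarily $y'=y+r\hat z$.

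Let $s$ be the largest $t\in[0,\|z\|]$ such that $u(y+t\hat z)=u(y)+t$. We have just seen that $s>0$. If $s<\|z\|$, then $y+s\hat z\in U$ by \eqref{segment}. Step 2 at this point gives, for small $r$, a point $y'$ at distance $r$ from it with $u(y')-u(y)=s+r$. As $u$ is $1$-Lipschitz, $y'=y+(s+r)\hat z$. This contradicts the choice of $s$.

\smallskip
Since $\nu(D)=1$, step 3 gives $\E\|X-Y\|=\int u\,d\mu-\int u\,d\nu$. The right-hand side is a lower bound for Monge's cost of any coupling.
\end{proof}

\subsection{Construction of the bands}

\begin{proof}[Proof of $(ii)\Rightarrow(iii)$]
By the Kantorovich-Rubinstein theorem, there is a $1$-Lipschitz function $u$ on $\RR^n$ such that $u(x)-u(y)=\|x-y\|$ for all $(y,x)\in\Gamma$.

Since $\mu$ has support $\overline\Omega$, lemma \ref{sections} also applies after exchanging $X$ and $Y$. This exchange replaces $u$ by $-u$ and leaves $U$ unchanged. Absolute continuity is used only in the last line of the proof, so every step has a counterpart under the exchange.

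{\bf Step 1.} \textit{The set $U$ is a union of rays.}

Let $y\in U$, and take any $x,w$ with $(y,x)\in\Gamma$ and $(w,y)\in\Gamma$. Both points differ from $y$, and $u(x)-u(w)=\|x-y\|+\|y-w\|$. Hence $y$ lies in the open segment $(w,x)$, on which $u$ has slope $1$. The inequalities
\[
u(x)-\|x-\cdot\|\leq u\leq u(w)+\|\cdot-w\|
\]
are equalities at $y$. So $u$ is differentiable at $y$, and $e(y):=\nabla u(y)$ is the direction of every element of $\Lambda(y)$. By upper semi-continuity of the sections, $e$ is continuous on $U$.

Let $J(y)$ be the largest open interval containing $0$ such that $y+te(y)\in U$ for all $t\in J(y)$. The set of $t\in J(y)$ with $e(y+te(y))=e(y)$ is closed in $J(y)$ by continuity. It is also open, because each point of $U$ is interior to a segment on which $u$ has slope $1$. Therefore
\[
e(y+te(y))=e(y),\qquad u(y+te(y))=u(y)+t\qquad\forall t\in J(y).
\]
By \eqref{order}, the function $t\mapsto t+\rho(y+te(y))$ is non-decreasing on $J(y)$. Being lower semi-continuous, it is left-continuous. By \eqref{segment},
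\begin{equation}\label{end}
t+\rho(y+te(y))\leq\ell(y):=\sup J(y)\qquad\forall t\in J(y).
\end{equation}

{\bf Step 2.} \textit{The function $\rho$ is locally constant on each level set of $u$ in $U$.}

Near a point of $U$, choose a $C^1$ chart from an open set $O\subset U$ onto a box, with last coordinate $u$. A $\beta$-potential $\psi$ of $\Lambda$ satisfies $\nabla\psi=\beta'(\rho)\nabla u$ a.e.\ in $O$. So $\psi=k\circ u$ on $O$, with $k$ locally Lipschitz. For every $y\in O$ and small $|t|$, inequality \eqref{pot} gives
\[
k(u(y)+t)\geq k(u(y))+\beta(\rho(y))-\beta(\rho(y)-t).
\]
Hence $\beta'(\rho(y))=k'(u(y))$ whenever $k$ is differentiable at $u(y)$. This shows that $\rho$ is constant on $O\cap\{u=t\}$ for almost every $t$. The remaining levels follow from left-continuity along the rays.

{\bf Step 3.} \textit{The interval $u(y)+J(y)$ is locally constant on $U$.}

Let $\Sigma\subset U$ be a compact connected subset of a level set. The function $\ell$ is lower semi-continuous, so it attains its minimum $m$ on $\Sigma$. We claim that $\ell=m$ on $\Sigma$, and may assume that $m<\infty$.

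For $0\leq t<m$, the set $\{y+te(y):y\in\Sigma\}$ is a connected subset of a level set in $U$. By step 2, $\rho$ is constant on it. By \eqref{end} at a minimizer of $\ell$, this constant is at most $m-t$. Letting $t\to m$, lower semi-continuity of $\rho$ shows that $y+me(y)\notin U$ for every $y\in\Sigma$. This proves the claim. After exchanging $X$ and $Y$, the same argument shows that $\inf J$ is constant on $\Sigma$.

Thus $u(y)+J(y)$ is locally constant on level sets. It is also constant along rays. If $y'$ is close to $y$, the ray through $y'$ meets the level set of $y$ close to $y$, and step 3 follows.

\smallskip
Let $U_i$ be the connected components of $U$, and let $I_i$ be the value of $u+J$ on $U_i$. For $t\in I_i$, the continuous map $y\mapsto y^t$ sends $U_i$ onto $U_i\cap\{u=t\}$. So this level set is connected. By steps 1 and 2,
\begin{equation}\label{tau}
u+\rho=\tau_i\circ u\quad\text{on }U_i,
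\end{equation}
where $\tau_i:I_i\to\overline{I_i}$ is non-decreasing and left-continuous, and $\tau_i(t)>t$.

{\bf Step 4.} \textit{If $y\in\Omega\cap\partial U_i$, then $u(y)\notin I_i$.}

Suppose that $s=u(y)\in I_i$. Take $y_k\in U_i$ with $y_k\to y$ and $e(y_k)\to\xi$. By left-continuity, there is $t<s$ in $I_i$ such that $\tau_i(t)>s$ and $y'=y+(t-s)\xi\in\Omega$. We have $(\tau_i(t)-t)e(y_k)\in\Lambda(y_k^t)$, and in the limit $(\tau_i(t)-t)\xi\in\Lambda(y')$. Then \eqref{segment} gives $y\in U$. This is impossible for a boundary point of a component of $U$.

{\bf Step 5.} \textit{Each $U_i$ is a band.}

Let $\chi\in C_c(I_i)$. The field $\one_{U_i}\chi(u)\nabla u$ is a gradient in $U_i$. By step 4, it vanishes near every other point of $\Omega$. So it is closed. Letting $\chi$ increase to $\one_{I_i}$, we obtain a $1$-Lipschitz function $u_i$ on $\overline\Omega$ with $\nabla u_i=\one_{U_i}\nabla u$ a.e.\ and $u_i=u$ on $U_i$.

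The distance from $u_i$ to $I_i$ has zero gradient a.e.\ and vanishes on $U_i$. Hence $u_i$ takes its values in $\overline{I_i}$. For $t\in I_i$, the set $\{y\in\Omega\setminus U_i:u_i(y)=t\}$ is closed in $\Omega$. It is disjoint from $\overline{U_i}$ by step 4, and $u_i$ is locally constant outside $\overline{U_i}$, so it is also open. As $\Omega$ is connected, it is empty. Thus $u_i$ is a normal coordinate with band $U_i$.

\smallskip
On $D$, the field $v$ equals $\rho e$ in $U$ and vanishes outside $U$. In view of \eqref{tau}, the map $y\mapsto y+v(y)$ agrees on $D$ with a normal rearrangement. Finally, $X=Y+v(Y)$ almost surely because $\nu(D)=1$.
\end{proof}

\subsection{Optimality of normal rearrangements}

\begin{proof}[Proof of $(iii)\Rightarrow(iv)$]
Outside $U_i$, the function $u_i$ takes at most two values on $\Omega$, so its gradient vanishes a.e.\ there. Since the bands are disjoint, every finite sum $\sum\pm u_i$ is $1$-Lipschitz. Hence
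\begin{equation}\label{sum}
\sum_i|u_i(x)-u_i(y)|\leq\|x-y\|\qquad\forall x,y\in\overline\Omega.
\end{equation}
If $y\in U_i$ and $x=T(y)$, then $u_i(x)=\tau_i(u_i(y))$. The term of index $i$ in \eqref{sum} is then equal to $\|x-y\|$, so all the other terms vanish.

Extend $\tau_i$ by the identity at the finite endpoints of $I_i$. It remains non-decreasing, and $u_i\circ T=\tau_i\circ u_i$ on all of $\Omega$. Thus $(u_i(X),u_i(Y))$ is a monotone coupling on the line. Such a coupling is optimal for every convex cost \cite[Chapter 2]{San}.

A cost function $\theta$ is non-decreasing and superadditive. For any coupling $(X',Y')$, inequality \eqref{sum} therefore gives
\begin{align*}
\E\,\theta(X'-Y')&\geq\sum_i\E\,\theta\big(|u_i(X')-u_i(Y')|\big)\\
&\geq\sum_i\E\,\theta\big(|u_i(X)-u_i(Y)|\big)=\E\,\theta(X-Y).\qedhere
\end{align*}
\end{proof}

\section{Applications and examples}

\subsection{Dependence on the cost}

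On the line, $\tbar_\theta$ is additive in $\theta$ \cite{GRSST}. In $\RR^n$, additivity for one pair of costs implies it for all pairs.

\begin{Cor}
Assume {\rm (H)}.

$(i)$ If $\tbar_{\alpha+\beta}=\tbar_\alpha+\tbar_\beta<\infty$ for one separating pair, then $\tbar_{\theta_1+\theta_2}=\tbar_{\theta_1}+\tbar_{\theta_2}$ for all cost functions $\theta_1,\theta_2$.

$(ii)$ Suppose that $\mu$ and $\nu$ have moments of all orders. For $p>1$, let $S_p(X)=\E(Y|X)$ for a coupling which is optimal for the weak cost with $\theta(r)=r^p$. Then $p\mapsto S_p\in L^1(\mu;\RR^n)$ is either constant or injective.

If $\mu$ and $\nu$ have the same support, the same statements hold for the classical costs and their optimal maps from $\nu$ to $\mu$.
\end{Cor}

\begin{proof}
The infima defining $\cT_\theta$ and $\tbar_\theta$ are attained; for the latter see \cite{BBP1} or \cite[Theorem 2.2]{BPRS}. In $(i)$, a coupling which is optimal for $\alpha+\beta$ is optimal for both $\alpha$ and $\beta$. By theorem \ref{weak}, it is optimal for all costs, and additivity follows.

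In $(ii)$, the map $S_p$ is unique by strict convexity. If $S_p=S_q$ with $p\neq q$, one coupling is optimal for both exponents, hence for all of them.

In the classical case, use theorem \ref{classical} and the uniqueness of the optimal map \cite{GM}.
\end{proof}

\subsection{Links with the Hopf-Lax formula}

Shu \cite{Shu} uses Property $\cF$ to split the Hopf-Lax formula into two terms. For a separating pair, Property $\cF^*$ is exactly what is needed.

\begin{Cor}
Let $(\alpha,\beta)$ be separating, $\theta=\alpha+\beta$, and let $f$ be convex and $C^1$ on $\RR^n$. There are convex functions $f_1,f_2$ with
\[
f=f_1+f_2\qquad\text{and}\qquad Q^\theta f=Q^\alpha f_1+Q^\beta f_2
\]
if and only if $f$ has Property $\cF^*$.
\end{Cor}

\begin{proof}
Let $v=(\nabla\theta)^{-1}\circ\nabla f$, a continuous field. The infimum in $Q^\theta f(x)$ is attained, and $y$ is a minimizer exactly when $x=y+v(y)$. Given $f=f_1+f_2$, the second identity holds if and only if these minimizers also attain the other two infima. This means that $\nabla\alpha(v)\in\partial f_1$ and $\nabla\beta(v)\in\partial f_2$ everywhere. In that case $\widehat{\nabla f}=\hat v$ is closed, by proposition \ref{key}$(i)$.

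Conversely, suppose that $f$ has Property $\cF^*$. Apply proposition \ref{key}$(ii)$ to the field $\nabla f$, with the regular cost $r^2/2$ and $B=1$. The choices $G=\alpha'\circ(\theta')^{-1}$ and $G=\beta'\circ(\theta')^{-1}$ provide $f_1$ and $f_2$, up to an additive constant.
\end{proof}

\subsection{The role of the assumptions}

Here $n\geq2$. We use several times the following consequence of lemma \ref{first}$(ii)$. Let $X=Y+v(Y)$ be integrable, and suppose that $\nabla\theta(v(Y))=\nabla\phi(Y)$ almost surely, with $\theta$ regular and $\phi\in L^1(\nu)$ convex on $\RR^n$. Then $Y$ is the unique minimizer in $Q^\theta\phi(X)$. So $Y$ is a function of $X$, $Z=v(Y)$, and
\begin{equation}\label{tight}
\E\,\theta(X-Y)=\tbar_\theta=\cT_\theta.
\end{equation}

\begin{Exe}[Property $\cF$ is not sufficient without (SA)]
Let $f(y)=\frac12\|y\|^2+\max(y_1,0)$. This function is strictly convex and its Hessian is the identity a.e., so it has Property $\cF$. Across $\{y_1=0\}$, the tangential part of $\widehat{\nabla f}$ jumps from $y/\|y\|$ to $y/\sqrt{1+\|y\|^2}$. So $f$ does not have Property $\cF^*$.

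Let $Y$ be a standard Gaussian vector and $X=Y+\nabla f(Y)$. Both laws are absolutely continuous, and \eqref{tight} holds for the quadratic cost. By theorem \ref{main} for the pair $(r^2,r^p)$, this Brenier map is not optimal for $\|x-y\|^p$ for any $p>1$ other than $2$.
\end{Exe}

\begin{Exe}[Injectivity of $\beta'/\alpha'$ is necessary in section 3]
Let $\alpha,\beta$ be regular, and suppose that $\beta'/\alpha'$ takes the same value $c$ at $r_1\neq r_2$. Take $\nu$ as in (H), with $0\in\Omega$. Put $\phi(y)=\max_{i=1,2}\alpha'(r_i)y_i$, and $v=r_ie_i$ where the term of index $i$ is the larger one. Then $\nabla\alpha(v)=\nabla\phi$ and $\nabla\beta(v)=c\nabla\phi$, so \eqref{tight} holds for both costs. The jumps $r_1e_1-r_2e_2$ of $v$ and $e_1-e_2$ of $\hat v$ cannot both be normal to the interface. Hence $v$ is not the gradient of a function with Property $\cF^*$.
\end{Exe}

\begin{Exe}[Inclusion of the supports is not enough in theorem \ref{classical}]
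Let $\nu$ be uniform on $(-1,1)^2$, and let $A=\{y_1>0,\ y_2>0,\ \|y\|>1\}$. Put $T(y)=\hat y$ on $A$ and $T(y)=0$ elsewhere. The support of $\mu=T\#\nu$ consists of the origin and a quarter of the unit circle.

Let $1\leq p\leq2$. Then $T(y)$ minimizes $x\mapsto\|x\|^p+\|x-y\|^p$ on this support. For $y\in A$ this follows from $1+(\|y\|-1)^p\leq\|y\|^p$. For $y\notin A$ and $x$ on the arc we have $\langle x,y\rangle\leq1$, hence $\|y\|^2\leq1+\|x-y\|^2$, and therefore $\|y\|^p\leq1+\|x-y\|^p$. So $T$ is optimal for all these exponents.

It is not optimal for any $p>2$. Indeed, the support of the plan matches $(1,0)$ with itself and $(1,-1)$ with the origin. Exchanging the targets lowers the cost from $2^{p/2}$ to $2$.
\end{Exe}

Finally, theorems \ref{main} and \ref{weak} fail for every non-convex support.

\begin{Pro}
Let $n\geq2$ and $1<p<q$. Let $\nu$ be absolutely continuous, with a finite moment of order $q$ and a non-convex support $C$. There are a measure $\mu$ and a coupling which satisfies \eqref{tight}, with finite values, for $r^p$ and $r^q$, but is not optimal for $\tbar_\theta$ for some cost function $\theta$.
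\end{Pro}

\begin{proof}
After a translation, there are a unit vector $e$ and numbers $0<r_0<r_*<r_1$ such that $r_0e,r_1e\in C$ and $r_*e\notin C$. Choose a small $\delta>0$ and a spherical cap $O$ around $e$ such that $\{t\omega:|t-r_*|\leq\delta,\ \omega\in O\}$ does not meet $C$. Let $\eta$ be a smooth function on the sphere, with compact support in $O$ and $\nabla\eta(e)\neq0$. Put
\[
w(y)=\max_{\|\omega\|=1}\{\langle y,\omega\rangle-\epsilon\eta(\omega)\}.
\]
For small $\epsilon$ and $\|y\|\geq r_0$, the implicit function theorem shows that the maximizer is unique and is a smooth function of $(\hat y,\epsilon/\|y\|)$. It equals $\nabla w(y)$, and it equals $\hat y$ exactly when $\nabla\eta(\hat y)=0$. Thus $\|\nabla w\|=1$, and
\[
w(y)-\|y\|=\epsilon F(\hat y,\epsilon/\|y\|),
\]
where $F$ is smooth and vanishes when $\hat y$ is outside the support of $\eta$.

Let $\chi$ be smooth, equal to $0$ below $r_*-\delta$ and to $1$ above $r_*+\delta$. Set
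\[
u(y)=\|y\|+\chi(\|y\|)\big(w(y)-\|y\|\big).
\]
Then $\|\nabla u\|=1$ on $C\setminus\{0\}$. Let $s\in\{p,q\}$. The functions $u^s$ and $\|y\|^s$ agree for $\|y\|\leq r_0$. Elsewhere their Hessians differ by $O(\epsilon\|y\|^{s-3})$, while that of $\|y\|^s$ is at least $s\min(1,s-1)\|y\|^{s-2}$ times the identity. So $u^p$ and $u^q$ are convex for small $\epsilon$.

Let $v=u\nabla u$, $Y\sim\nu$, and let $\mu$ be the law of $X=Y+v(Y)$. On $C$ we have $s\|v\|^{s-1}\hat v=\nabla(u^s)$. Hence \eqref{tight} holds for both exponents, and the values are finite because $v$ has linear growth.

Now take a $C^1$ cost $\theta$ with $\theta'(0)=0$ and $\theta'=1$ on $[r_0/2,\infty)$. We have $\nabla u(r_0e)=e$, whereas $\nabla u(r_1e)$ is a unit vector different from $e$. Therefore
\[
\big\langle\nabla\theta(v(r_1e))-\nabla\theta(v(r_0e)),\,r_1e-r_0e\big\rangle<0.
\]
By lemma \ref{first}$(i)$, the coupling is not optimal for $\tbar_\theta$.
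\end{proof}

\end{document}
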